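# One Genetic Variant Can Identify an Entire Imaging Effect: Functional Structural Equation Models with Deformed Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional linear structural equation model, genotypes instrument an image through its conditional mean, so finitely many genotypes reveal only finitely many features of the causal coefficient. We ask what they reveal when they also deform the image. For almost every small additive displacement, one variant with three genotypes identifies the whole coefficient, in any dimension and whatever its direct effect on the outcome. The minimax rate is that of an unconfounded experiment, and the deformations need not be known. We also find the sharp cost of confounding. If the sample size grows and then the deformation shrinks to zero, the minimax efficiency converges to the escape probability of a random walk on a tree. This limit depends only on the genotype frequencies. It is 0.46 for one variant with allele frequency one half, 0.84 for two such variants, and zero for a binary instrument.

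## 1 Introduction

This paper studies how much a single genetic variant can reveal about the causal effect of an image. Li, Fan, Li and Zhu (2026) introduced the functional linear structural equation model (FLSEM). In it, an outcome depends on an image $Z$ through $\int Z(t)B(t)\,dt$, and $Z(t)=f(X,t)+E(t)$ for genetic covariates $X$ and a confounded residual $E$. They identify $B$ when the covariance operator of the nonlinear part of $f(X,\cdot)$ is injective. Genotypes take finitely many values, so for them that operator has finite rank. Their second result identifies finitely many leading coefficients of $B$ when a sufficient majority of the instruments is valid.

Both results use only conditional means. In computational anatomy, however, differences between individuals are commonly modelled as smooth deformations (Grenander and Miller, 1998). A variant that displaces tissue moves the residual $E$, and the confounding it carries, across the fixed coefficient $B$. We ask whether this lets finitely many genotypes identify all of $B$, and how many subjects it costs relative to a randomized experiment.

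We make four contributions.

(C1) We characterize identification under arbitrary smooth deformations. One generic variant with three genotypes identifies $B$, even if it affects the outcome directly.

(C2) We construct a three-step estimator that attains the minimax rate of unconfounded functional regression.

(C3) We show that, for small generic deformations, the large-sample efficiency approaches the positive root $\gamma$ of
$$\sum_x\sqrt{\gamma^2+4\pi_x^2}=2+(q-2)\gamma, \tag{1}$$
where the $\pi_x$ are the frequencies of the $q\ge3$ genotypes. By contrast, the efficiency of a classical instrument vanishes quadratically with its effect on the exposure.

(C4) We prove that no family of small deformations does better, and we give a lower bound on the sample size needed to approach the limit.

### 1.1 Related Work

Functional instrumental regression identifies $B$ from a function-valued instrument (Florens and Van Bellegem, 2015) or from a scalar instrument satisfying a completeness condition that forces infinite support (Babii, 2022). Majority and plurality rules treat finitely many exposures (Kang et al., 2016; Mei, Fan and Guo, 2026). Wang et al. (2026) allow invalid instruments when the image is the response.

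The closest identification ideas come from two sources. Rigobon (2003), Klein and Vella (2010), Lewbel (2012) and Tchetgen Tchetgen et al. (2021) exploit changes in second moments, and our Proposition 1 is a functional version of that idea. Torgovitsky (2015), D'Haultfœuille and Février (2015) and Gunsilius (2023) identify nonseparable models with discrete instruments by iterating maps on the range of a finite-dimensional exposure. Our maps act on the domain of a functional exposure. We know of no earlier result that attains the unconfounded rate, or a sharp constant, for a functional slope with a finitely valued instrument.

For rigid shifts, our equations resemble detector calibration from displaced images (Kuhn et al., 1991) and have the small divisors of boxcar deconvolution (Johnstone and Raimondo, 2004). The deformations studied here neither commute nor preserve volume. Our filter and prior build on Pinsker (1980). The link between variance, electrical resistance and transience is classical (Lyons, 1983; Barooah and Hespanha, 2007). Our genericity arguments adapt those for brackets of vector fields (Lobry, 1972) and free groups of homeomorphisms (Ghys, 2001). Recovering a deformation from fine-scale variation follows the idea of Anderes and Chatterjee (2009).

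Section 2 treats identification, Section 3 estimation and Section 4 the minimax theory. Section 5 gives examples. All proofs follow the discussion.

## 2 Identifiability Conditions for the Deformed FLSEM

Let $\mathcal T=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ denote the $L^2(\mathcal T)$ norm or an operator norm. The genotype $X$ takes $q\ge 2$ values with probabilities $\pi_x>0$. We observe $n$ independent copies of $(X,Z,Y)$, where
$$Y=\beta(X)+\langle Z,B\rangle+\epsilon,\qquad Z(t)=f(X,t)+W\{\phi_X^{-1}(t)\}. \tag{2}$$
The $\phi_x$ are smooth orientation-preserving diffeomorphisms of $\mathcal T$. The pair $(W,\epsilon)$ is centered, square integrable and independent of $X$, while $W$ and $\epsilon$ may be dependent. The direct effects $\beta(x)$ and the mean images $f(x,\cdot)\in L^2$ are unrestricted. With linear $\beta$ and additive $f$, this is the FLSEM with $E=W\circ\phi_X^{-1}$.

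### 2.1 Identifiability Condition for General $\phi$

For a diffeomorphism $\psi$ with Jacobian determinant $J_\psi$, put $\mathcal L_\psi h=(h\circ\psi)J_\psi$. Then $\mathcal L_\psi^*h=h\circ\psi^{-1}$ and $\mathcal L_\psi\mathcal L_{\psi'}=\mathcal L_{\psi'\circ\psi}$. Write
$$\mathcal L_x=\mathcal L_{\phi_x},\qquad \bar{\mathcal L}=\mathbb E\mathcal L_X,\qquad \Delta_x=\mathcal L_x-\bar{\mathcal L},\qquad H=\mathbb E(\Delta_X^*\Delta_X).$$

**Proposition 1.** *Suppose the deformations are given and the covariance operator of $W$ is injective. The set of coefficients compatible with the law of the data is $B+\ker H$. It is a single point if and only if no square-integrable probability density is invariant under all the maps $\phi_x\circ\phi_y^{-1}$.*

Estimation requires two stronger properties. We call the family $(\phi_x)$ **stable** if $H\succeq cI$ for some $c>0$.

For the second property, call a finite string of genotypes a *reduced word* if adjacent letters differ. Reduced words form a group $\mathbb G$ under concatenation followed by deletion of adjacent equal pairs. Its Cayley graph is the $q$-regular tree. To a word $w=x_1x_2x_3\cdots$ of length $|w|$, attach the map
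$$\psi_w=\cdots\circ\phi_{x_3}^{-1}\circ\phi_{x_2}\circ\phi_{x_1}^{-1},$$
which is unchanged by such deletions. We call the family **free** if the fixed points of $\psi_w$ form a null set for every nonempty reduced word of even length.

### 2.2 Identifiability Condition for Additive $\phi$

Let $X$ have support $\{0,1,2\}^L$ with $L\ge1$, and let each allele add a displacement:
$$\phi_x(t)=t+\delta V(t)x=t+\delta\sum_{\ell=1}^Lx_\ell v_\ell(t). \tag{3}$$

"Almost every $V$" refers to any law of the following kind. The real Fourier coefficients of the entries of $V$ are independent and have Lebesgue densities. They are bounded by a fixed sequence that decays faster than every power of the frequency. Each derivative of $V$ is then uniformly bounded, so (3) defines diffeomorphisms for small $\delta$. Throughout, $\delta$ runs through an arbitrary fixed sequence decreasing to zero.

**Theorem 1.** *For almost every $V$, the family (3) is stable and free for all sufficiently small $\delta$.*

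Thus one variant identifies $B$ in every dimension. The proof uses the fact that two alleles do not act as one allele applied twice. The discrepancy has order $\delta^2$ and supplies a second vector field.

## 3 Estimation

Let $e_k(t)=\exp(2\pi i k^\top t)$ for $k\in\mathbb Z^d$. For an even function $s$ on $\mathbb R^d$, let $s_K$ be the multiplier $e_k\mapsto s(k/K)e_k$. Put $F(u)=(1-|u|^r)_+$, where $r>0$ is the smoothness of $B$. The estimator uses a cutoff $K$, a factor $\lambda\ge1$ and an integer $m\ge0$.

First, we register each image as $Z_i\circ\phi_{X_i}$. In model (3), Proposition 2 below supplies the deformations. Within genotype class $x$, we regress $Y_i$ by least squares on an intercept and the registered Fourier coefficients with $|k|\le\lambda K$. The fitted slope $\hat\theta_x$ estimates $\theta_x=\mathcal L_xB+\kappa$, where the confounding bias $\kappa$ is common to all classes.

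Second, we remove $\kappa$. For a stable family define
$$C_x=\mathcal L_x^{-1}-\mathbb E\mathcal L_X^{-1},\qquad P=(\mathbb E\mathcal L_X^{-1})\bar{\mathcal L},\qquad A_x=\sum_{j<m}P^jC_x+P^mH^{-1}\Delta_x^*.$$
Since $\mathbb E(C_X\mathcal L_X)=I-P$ and $\mathbb E(\Delta_X^*\mathcal L_X)=H$, we have
$$\mathbb EA_X=0,\qquad \mathbb E(A_X\mathcal L_X)=I. \tag{4}$$

Third, we shrink:
$$\hat B=F_K\sum_x\pi_xA_x\hat\theta_x. \tag{5}$$
If some class has size $n_x<n\pi_x-n^{2/3}$, we set $\hat B=0$.

For weak deformations, $H^{-1}$ has a large norm. The factor $P^m$ averages that term over many deformed copies, which are nearly orthogonal at high frequency. This removes the instrument's strength from the leading variance.

## 4 Theoretical Properties

Let $\Lambda e_k=\max(|k|,1)e_k$.

**Assumption 1.** The field $W$ is Gaussian with covariance $\Lambda^{-2\alpha}$, where $\alpha>d/2$.

**Assumption 2.** We have $\epsilon=\langle W,\kappa\rangle+\epsilon_0$, where $\epsilon_0\sim N(0,\sigma^2)$ is independent of $(X,W)$.

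**Assumption 3.** We have $\|\Lambda^rB\|\le M$ and $\|\kappa\|\le M$.

These assumptions hold from now on, with $\pi,\alpha,r,\sigma,M$ known. Assumption 1 describes a Matérn-type field. No smoothness is required of $\kappa$. We first show that the deformations can be read from the images.

**Proposition 2.** *For almost every $V$ and all small $\delta$, two images from each genotype class almost surely determine the family (3), without knowledge of $V,\delta,f,\beta,B$ or $\kappa$.*

Let $R_n=\inf_{\tilde B}\sup\mathbb E\|\tilde B-B\|^2$. The supremum is over $f$, $\beta$ and the pairs $(B,\kappa)$ in Assumption 3. The infimum includes estimators that know the deformations.

To define a benchmark, put $I_1=\int|u|^{2\alpha+r}F(u)\,du$ and $I_2=\int|u|^{2\alpha}F(u)^2\,du$. For real $N>0$, let
$$K(N)=\Big(\frac{NM^2}{\sigma^2I_1}\Big)^{1/(2r+2\alpha+d)},\qquad \mathcal R(N)=\frac{\sigma^2(I_1+I_2)}{N}K(N)^{2\alpha+d}.$$
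Equivalently,
$$\mathcal R(N)=M^2K(N)^{-2r}+\sigma^2I_2K(N)^{2\alpha+d}/N. \tag{6}$$
This is Pinsker's asymptotic minimax risk for the unconfounded experiment $Y=\langle W,B\rangle+\epsilon_0$; see Meister (2011) for the passage to functional regression. It is proportional to $N^{-2r/(2r+2\alpha+d)}$. We define the **efficiency** by
$$R_n=\mathcal R(n\cdot\mathrm{eff}_n).$$

Now draw genotypes independently from $\pi$ and multiply them in $\mathbb G$. Let $\gamma$ be the probability that the product never returns to the empty word. By Lemma 1, $\gamma=0$ if $q=2$, and $\gamma$ is the positive root of (1) if $q\ge3$. We measure the size of the deformations by
$$\eta=\max_x\sup_t\|D\phi_x(t)-I\|.$$

**Theorem 2.** *For each $\varepsilon>0$ there is $\eta_0>0$, depending only on $\varepsilon,\pi,d,r,\alpha$, such that every family with $\eta\le\eta_0$ satisfies $\limsup_n\mathrm{eff}_n\le\gamma+\varepsilon$.*

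Theorem 2 requires neither stability nor freeness. These two properties make its bound attainable.

**Theorem 3.** *Let the family be stable.*

*(i) With $m=0$, $\lambda=1$ and $K=K(n)$, the maximal risk of (5) is $O\{\mathcal R(n)\}$.*

*(ii) Let $q\ge3$. There are $C,\eta_0>0$, depending only on $\pi,d,r,\alpha$, with the following property. If the family is also free and $\eta\le\eta_0$, then for $K=K(n\gamma)$ and suitable fixed $m$ and $\lambda$,*
$$\limsup_{n\to\infty}\frac{\sup\mathbb E\|\hat B-B\|^2}{\mathcal R(n\gamma)}\le1+C\eta.$$

The constant $C$ does not involve the stability constant. Since $\eta=O(\delta)$ in model (3), Theorems 1–3 and Proposition 2 give the main result.

**Corollary 1.** *In model (3), for every $d,L\ge1$ and almost every $V$,*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\mathrm{eff}_n=\lim_{\delta\to0}\limsup_{n\to\infty}\mathrm{eff}_n=\gamma>0.$$
*The limit is attained without knowledge of the deformations.*

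The order of the limits matters, as the next bound shows.

**Proposition 3.** *In model (3) there is $c>0$ such that, for all $n$ and all small $\delta$,*
$$R_n\ge c\min\{1,(n\delta^2)^{-2r/(2r+2\alpha+d-2)}\}.$$

Hence $\mathrm{eff}_n\to0$ if $\delta K(n)\to0$. The displacement must be at least comparable to the spatial resolution that the sample supports.

## 5 Examples

**Example 1.** Solving (1) for independent variants in Hardy–Weinberg equilibrium gives the following limits.

| Variants | Allele frequency | $\gamma$ |
|---|---|---|
| 1 | 0.1 | 0.10 |
| 1 | 0.3 | 0.36 |
| 1 | 0.5 | 0.46 |
| 2 | 0.5 | 0.84 |

For $q$ equally likely genotypes, $\gamma=(q-2)/(q-1)$.

**Example 2.** Take $d=1$, $X\in\{0,1\}$ and $\phi_x(t)=t+\delta xv(t)$ with $v(t)=\sin2\pi t$. Since $vv''-(v')^2=-4\pi^2$, no probability measure satisfies (8) below with $u=v$ and $g=v'$. The family is therefore stable for small $\delta$, and it attains the unconfounded rate. By Theorem 2, its limiting efficiency nevertheless vanishes as $\delta\to0$. A third genotype is needed for a positive limit.

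## 6 Discussion

When genotypes deform an image, their number need not limit how many features of its effect can be estimated. The exclusion restriction is replaced by an invariance assumption: the confounding moves with the tissue, while $B$ stays fixed in the observed coordinates. If $B$ also moved with the tissue, the contrasts used here would carry no information about it.

The sharp constant assumes a Gaussian field observed on a continuum. We have not determined the exact efficiency at fixed $\delta$, nor a sufficient joint rate for $n$ and $\delta$. By Proposition 3, very small displacements need very large samples, so the table should not be read as a forecast for existing cohorts.

## A Proofs of the Main Theorems

**Proof of Proposition 1.** Let $\Sigma$ be the covariance operator of $W$, which the registered images determine. Then
$$\mathrm{Cov}(Z\circ\phi_x,Y\mid X=x)=\Sigma\mathcal L_xB+\mathrm{Cov}(W,\epsilon).$$
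So $(\mathcal L_x-\mathcal L_y)B$ is identified for all $x,y$, and $B$ is identified modulo $\ker H$.

Conversely, if $h\in\ker H$, then $\mathcal L_xh=\bar{\mathcal L}h$ for all $x$. The data are unchanged when $B$, $\epsilon$ and $\beta(x)$ are replaced by $B+h$, $\epsilon-\langle W,\bar{\mathcal L}h\rangle$ and $\beta(x)-\langle f(x,\cdot),h\rangle$.

Finally, $h\in\ker H$ means that $h\,dt$ is invariant under every $\phi_x\circ\phi_y^{-1}$, and then so is $|h|\,dt$. ∎

**Proof of Theorem 1.** Put $v=v_1$, $u_0=(Dv)v$ and $u_{j+1}=[v,u_j]=(Du_j)v-(Dv)u_j$. Let $N(t)$ be the $(d+1)\times(2d+1)$ matrix with columns $(u_j(t),\operatorname{div}u_j(t))$ for $j=0,2,\dots,4d$.

*Step 1: two generic properties.* We claim that almost surely

- (a) $N(t)$ has rank $d+1$ wherever $v(t)\ne0$;
- (b) $\operatorname{div}v(t)\ne0$ wherever $v(t)=0$.

By induction, $u_j$ equals $D^{j+1}v[v,\dots,v]$ plus a polynomial in derivatives of $v$ of order at most $j$. Hence $\operatorname{div}u_j$ equals $D^{j+1}(\operatorname{div}v)[v,\dots,v]$ plus a polynomial in derivatives of order at most $j+1$.

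The quantities $u_0,\operatorname{div}u_0,u_2,\operatorname{div}u_2,\dots$ thus have top orders $1,2,3,4,\dots$. Where $v(t)\ne0$, each is a surjective affine function of its top-order derivatives. The differential of the map from the jet of $v$ to $N(t)$ is therefore block triangular and surjective.

Trigonometric polynomials of a fixed large degree realize every jet of order $4d+2$ at every point. Let $\xi\in\mathbb R^p$ collect the corresponding coefficients of $v$, and condition on the others. Then $(t,\xi)\mapsto N(t)$ is a submersion on $\{v(t)\ne0\}$.

Rank-deficient matrices form a finite union of manifolds of codimension at least $d+1$. So the pairs $(t,\xi)$ violating (a) lie in manifolds of dimension at most $p-1$, whose projections to $\mathbb R^p$ are null. The same argument for the submersion $(t,\xi)\mapsto(v,\operatorname{div}v)(t)$ gives (b).

*Step 2: instability produces a measure.* Suppose stability fails along a subsequence $\delta\to0$. Write $\phi_1=\mathrm{id}+\delta v$ and $\phi_2=\mathrm{id}+2\delta v$. The zero genotype has the identity deformation. So, for each such $\delta$, there are unit vectors $h_i$ with $\|\mathcal L_\psi h_i-h_i\|\to0$ for $\psi=\phi_1,\phi_2$, and hence for every $\psi$ in the group they generate.

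Let the probability measure $\nu_\delta$ be a weak limit point of $h_i^2\,dt$. Since $\int g(\mathcal L_\psi h)^2=\int\{(gJ_\psi)\circ\psi^{-1}\}h^2$, every smooth $g$ satisfies
$$\int\{(gJ_\psi)\circ\psi^{-1}-g\}\,d\nu_\delta=0. \tag{7}$$
Define $\mathcal D_ug=u^\top\nabla g-g\operatorname{div}u$. If $\psi=\mathrm{id}+\tau u+o(\tau)$ in $C^1$, the integrand in (7) is $-\tau\mathcal D_ug+o(\tau)$ uniformly. Apply this to $\phi_1$ and to
$$\phi_2^{-1}\circ\phi_1\circ\phi_1=\mathrm{id}+\delta^2u_0+O(\delta^3).$$
Any weak limit point $\nu$ of the $\nu_\delta$ then satisfies
$$\int\mathcal D_ug\,d\nu=0\quad\text{for all smooth }g, \tag{8}$$
for $u=v$ and $u=u_0$. Direct calculation gives $[\mathcal D_u,\mathcal D_{u'}]=\mathcal D_{[u,u']}$, so (8) holds for every $u_j$.

*Step 3: no such measure exists.* Let $g$ be smooth with support in $\{v\ne0\}$. By (a), the entries $a_j$ of $gN^\top(NN^\top)^{-1}(0,\dots,0,1)^\top$ are smooth. They satisfy $\sum a_ju_j=0$ and $\sum a_j\operatorname{div}u_j=g$. Since $\mathcal D_ua=\operatorname{div}(au)-2a\operatorname{div}u$, we get $\sum_j\mathcal D_{u_j}a_j=-2g$.

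Thus $\int g\,d\nu=0$, and $\nu$ is carried by $\{v=0\}$. Now (8) with $u=v$ and $g=\operatorname{div}v$ gives $\int(\operatorname{div}v)^2d\nu=0$, contradicting (b). This proves stability.

*Step 4: freeness.* Fix a small $\delta$. We show by induction on $j\ge1$ that each reduced word $w=x_1\cdots x_{2j}$ has $\psi_w(t)\ne t$ for almost every $(V,t)$. Follow the trajectory
$$t_0=t,\qquad s_i=\phi_{x_{2i-1}}^{-1}(t_{i-1}),\qquad t_i=\phi_{x_{2i}}(s_i).$$
If $s_i=s_j$ with $1\le i<j$, then $t_i$ is fixed by the map of $x_{2i+1}\cdots x_{2j-1}x_{2i}$. This word is conjugate in $\mathbb G$ to the reduced word $x_{2i}\cdots x_{2j-1}$. It therefore reduces to a nonempty even word shorter than $w$. Diffeomorphisms preserve null sets, so by induction $s_j\notin\{s_1,\dots,s_{j-1}\}$ for almost every $(V,t)$.

At such a pair, choose a trigonometric polynomial $\dot V$ that vanishes at $s_1,\dots,s_{j-1}$ and equals $a(x_{2j}-x_{2j-1})^\top$ at $s_j$, where $a$ is a unit vector. The derivative of $t_j$ in the direction $\dot V$ is
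$$\delta\big\{\dot Vx_{2j}-D\phi_{x_{2j}}(D\phi_{x_{2j-1}})^{-1}\dot Vx_{2j-1}\big\}(s_j)=\delta\big\{|x_{2j}-x_{2j-1}|^2a+O(\delta)\big\}.$$
This is nonzero for $\delta$ below a threshold that does not depend on $w$. So $\psi_w(t)$ has a nonzero derivative in some Fourier coefficient.

With $t$ and the other coefficients fixed, the solutions of $\psi_w(t)=t$ at which that derivative is nonzero are isolated. They have probability zero. Fubini's theorem and countable unions over coefficients, words and $\delta$ finish the proof. ∎

**Proof of Proposition 2.** The difference of two images in class $x$, divided by $\sqrt2$, is a field $\tilde E$ with the law of $W\circ\phi_x^{-1}$. Take a smooth $b>0$ and a continuous even $s$ with compact support not containing the origin. Put
$$S_K=K^{2\alpha-d}\|s_K(b\tilde E)\|^2,\qquad G=(D\phi_xD\phi_x^\top)\circ\phi_x^{-1}.$$
Apply Lemma 2 to $Th=\mathcal L_x(bh)$ with $a=-\alpha$. Part (i) and a change of variables give
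$$\mathbb ES_K\to\iint s(u)^2b(t)^2\{\det G(t)\}^{1/2}\{u^\top G(t)u\}^{-\alpha}\,dt\,du.$$
By part (ii), the Gaussian vector $K^\alpha s_K(b\tilde E)$ has a uniformly bounded covariance operator of rank $O(K^d)$. Hence $\mathrm{Var}\,S_K=O(K^{-d})$, and $S_K$ converges almost surely along powers of two.

Countably many pairs $(b,s)$ therefore determine $(\det G)^{-1/(2\alpha)}G$. As $2\alpha\ne d$, they determine $G$.

Suppose a second family $(\tilde\phi_x)$ of the form (3) yields the same $G$ in every class. Then $\phi_x^{-1}\circ\tilde\phi_x$ is an isometry of $\mathcal T$ homotopic to the identity, so it is a translation. Let $z_1$ and $z_2$ be the translations for one and two copies of allele $\ell$ alone. Additivity of $\tilde\phi$ gives
$$2z_1+2\delta v_\ell(t+z_1)=z_2+2\delta v_\ell(t+z_2)\pmod{\mathbb Z^d}.$$
So $v_\ell(\cdot+z_1)-v_\ell(\cdot+z_2)$ is constant. It has mean zero and hence vanishes, which gives $z_2=2z_1$.

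The Fourier coefficients of $v_\ell$ at the $d$ unit frequencies are almost surely nonzero, so also $z_1=z_2$. Thus $z_1=0$ for every $\ell$, and the families coincide. ∎

**Proof of Theorem 2.** *Step 1: a prior.* With $p_j$ as in Lemma 1, choose $m$ so that $(\sum_{j\le m}p_j)^{-1}\le\gamma+\varepsilon/2$. Let $\omega$ be the degree-$m$ Taylor polynomial of $(1-z)^{-1/2}$. Then $(1-z)\omega(z)^2\le1$ on $[0,1]$. The coefficients of $\omega^2$ are nonnegative and equal one up to degree $m$.

For a function $s$, put $\chi=s^2/(1+|u|^{-2\alpha}s^2)$. The choice $s_*^2=|u|^{2\alpha-r}F$ gives $\int|u|^{2r}s_*^2=I_1$ and $\int\chi=I_1+I_2$. Given $\varepsilon'>0$, cut $s_*$ off near the origin to obtain a continuous even $s$ with
$$\int|u|^{2r}s^2<I_1,\qquad \int\chi>(1-\varepsilon')(I_1+I_2). \tag{9}$$
Let $\zeta$ be standard Gaussian on the real range of $s_K$, a space of dimension $O(K^d)$. Set
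$$S=\omega(P)s_K,\qquad B=\sigma n^{-1/2}K^\alpha S\zeta,\qquad\kappa=-\bar{\mathcal L}B,\qquad f=\beta=0.$$

Then $Y=\langle W,\Delta_XB\rangle+\epsilon_0$, which is a Gaussian linear model in $\zeta$ given the design. Write $\Lambda_K=\Lambda/K$. Operator convexity of inversion shows that the Bayes risk is at least
$$\frac{\sigma^2K^{2\alpha}}n\operatorname{tr}\{S^*S(I+\mathcal I)^{-1}\},\qquad \mathcal I=\mathbb E\{(\Lambda_K^{-\alpha}\Delta_XS)^*(\Lambda_K^{-\alpha}\Delta_XS)\}. \tag{10}$$

*Step 2: comparison with unitary operators.* Let $U_\psi h=(h\circ\psi)J_\psi^{1/2}$. These operators are unitary and compose as the $\mathcal L_\psi$ do. Put $\bar U=\mathbb EU_{\phi_X}$ and $P_0=\bar U^*\bar U$, so that $0\preceq P_0\preceq I$.

Write $\approx$ when the limit superior, as $K\to\infty$, of the operator-norm difference is at most $C\eta$. Here $C$ depends only on $m,s,d,r,\alpha$, and $\eta\le1/2$. If $\psi$ is a composition of at most $2m+1$ maps $\phi_x^{\pm1}$, then $\|D\psi-I\|\le C\eta$ and $\|\mathcal L_\psi-U_\psi\|\le C\eta$. Lemma 2(ii) gives $\Lambda_K^a\mathcal L_\psi s_K\approx U_\psi\Lambda_K^as_K$ for $a\in\{-\alpha,0,r\}$. Hence
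$$\Lambda_K^aS\approx\omega(P_0)\Lambda_K^as_K,\qquad \Lambda_K^{-\alpha}\Delta_xS\approx(U_{\phi_x}-\bar U)\omega(P_0)\Lambda_K^{-\alpha}s_K. \tag{11}$$
Now $\mathbb E\{(U_{\phi_X}-\bar U)^*(U_{\phi_X}-\bar U)\}=I-P_0$ and $(I-P_0)\omega(P_0)^2\preceq I$. Therefore
$$I+\mathcal I\preceq\{1+C\eta+o(1)\}(I+\Lambda_K^{-2\alpha}s_K^2). \tag{12}$$

*Step 3: traces.* For a continuous, even, compactly supported $\varphi$, Lemma 3 and dominated convergence give
$$K^{-d}\operatorname{tr}(U_\psi\varphi_K)=\int J_\psi^{1/2}K^{-d}\sum_k\varphi(k/K)e_k\{\psi(t)-t\}\,dt\ \to\ \int\varphi\cdot\int_{\{\psi(t)=t\}}J_\psi^{1/2}.$$
The operator $\omega(P_0)^2$ is a nonnegative combination of the $U_{\psi_w}$, and the empty word has weight at least $\sum_{j\le m}p_j$. So there is a finite $\Gamma\ge\sum_{j\le m}p_j\ge1$, not depending on $\varphi$, such that
$$K^{-d}\operatorname{tr}\{\omega(P_0)^2\varphi_K\}\to\Gamma\int\varphi. \tag{13}$$

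Take $K=K(n/\Gamma)$. By (10)–(13), the Bayes risk is at least
$$\frac{\sigma^2\Gamma K^{2\alpha+d}}n\Big\{\int\chi-C\eta-o(1)\Big\}.$$
By (9), this exceeds $(1-\varepsilon')\mathcal R(n/\Gamma)$ for small $\eta$ and large $n$.

*Step 4: the prior concentrates on the parameter set.* By (11) and (13),
$$\limsup_n\mathbb E\|\Lambda^rB\|^2\le \frac{M^2}{I_1}\Big(\int|u|^{2r}s^2+C\eta\Big)<M^2$$
for small $\eta$. Also $\mathbb E\|\kappa\|^2=O(K^{-2r})$. Both $\|\Lambda^rB\|$ and $\|\kappa\|$ are $O(K^{-d/2})$-Lipschitz in $\zeta$. By Gaussian concentration, the event $\Omega$ that Assumption 3 fails has probability at most $2\exp(-cK^d)$.

We may restrict to estimators of norm at most $M$. Then $R_n$ is at least the Bayes risk minus $\mathbb E\{(M+\|B\|)^2\mathbf 1_\Omega\}$, and this correction is $o\{\mathcal R(n)\}$. Thus
$$\limsup_n\mathrm{eff}_n\le(1-\varepsilon')^{-(2r+2\alpha+d)/(2r)}(\gamma+\varepsilon/2).$$
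Choosing $\varepsilon'$ small completes the proof. ∎

**Proof of Theorem 3.** Constants $C_\phi$ may depend on the family but not on $m$, $\lambda$ or $n$.

*Step 1: bias and variance.* By Hoeffding's inequality, we set $\hat B=0$ with probability at most $q\exp(-2n^{1/3})$. This contributes negligibly to the risk. Condition on genotypes outside that event.

Let $\Pi$ project onto the frequencies $|k|\le\lambda K$. Its rank is $N=o(n)$. The fields $\Pi W$ and $(I-\Pi)W$ are independent. Hence the regression in class $x$ is a Gaussian linear model with slope $\Pi\theta_x$ and error variance
$$\sigma_x^2=\sigma^2+\|\Lambda^{-\alpha}(I-\Pi)\theta_x\|^2=\sigma^2+o(1),$$
uniformly in the parameters. The $\hat\theta_x$ are independent with means $\Pi\theta_x$. By the inverse Wishart formula, their covariances are $\sigma_x^2\Lambda^{2\alpha}\Pi/(n_x-N-2)$.

By (4), the bias of $\hat B$ is $(F_K-I)B-F_K\mathbb E\{A_X(I-\Pi)\mathcal L_XB\}$. Each $\mathcal L_x$ is bounded on the Sobolev space of order $r$. Therefore
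$$\|\text{bias}\|\le MK^{-r}\big(1+C_\phi\lambda^{-r}\max_x\|A_x\|\big), \tag{14}$$
$$\text{variance}\le\{1+o(1)\}\frac{\sigma^2}n\,\mathbb E\|F_KA_X\Lambda^\alpha\Pi\|_{\rm HS}^2. \tag{15}$$
Since $\|F_K\|_{\rm HS}^2=O(K^d)$, part (i) follows.

*Step 2: the bias in part (ii).* Take $\varrho<1$ from Lemma 1 and put $\lambda=\varrho^{-m/(2\alpha)}$. For $\eta\le1/2$ we have $\|D\phi_x^{\pm1}\|\le e^{2\eta}$, so $\|\mathcal L_x^{\pm1}\|\le e^{d\eta}$ and $\|A_x\|\le C_\phi(m+1)e^{2d\eta m}$. Choose $\eta_0\le1/2$ with
$$e^{2d\eta_0}\varrho^{r/(2\alpha)}<1,\qquad e^{4\alpha\eta_0}\varrho<1.$$
The factor in parentheses in (14) then tends to one as $m\to\infty$.

*Step 3: the leading variance.* We use the notation of Lemmas 1 and 4. We have $P^j=\mathcal L[\mu^{2j}]$ and $\sum_{j<m}P^jC_x=\mathcal L[c_x]$, where
$$c_x=Q(x-\mu),\qquad Q=\sum_{j<m}\mu^{2j}.$$
In the group algebra, $x^2=1$, so $\mathbb E(X-\mu)^2=1-\mu^2$. Hence $\mathbb E\|c_X\|_2^2$ is the coefficient of the empty word in $Q(1-\mu^2)Q=Q(1-\mu^{2m})$. That is,
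$$\mathbb E\|c_X\|_2^2=\sum_{j<m}(p_j-p_{j+m})\le1/\gamma.$$

The term $\mu^{2j}(x-\mu)$ has $\ell^2$ norm at most $2\varrho^j$. It is supported on odd words of length at most $2j+1$. Thus, uniformly in $m$,
$$\Big\{\sum_wc_x(w)^2e^{4\alpha\eta|w|}\Big\}^{1/2}\le\|c_x\|_2+2\sum_{j\ge0}\varrho^j\{e^{2\alpha\eta(2j+1)}-1\}\le\|c_x\|_2+C\eta.$$
Lemma 4 with $a=\alpha$ now yields
$$\limsup_K K^{-\alpha-d/2}\big(\mathbb E\|F_K\mathcal L[c_X]\Lambda^\alpha\Pi\|_{\rm HS}^2\big)^{1/2}\le I_2^{1/2}(\gamma^{-1/2}+C\eta).$$

*Step 4: the remainder.* Lemma 4 with $a=0$ and the bound $\|\mu^{2m}\|_2\le\varrho^m$ give, for large $K$,
$$\|F_KP^mH^{-1}\Delta_x^*\Lambda^\alpha\Pi\|_{\rm HS}\le C_\phi(\lambda K)^\alpha\|F_KP^m\|_{\rm HS}\le C_\phi\varrho^{m/2}K^{\alpha+d/2}.$$

A stable family has $\eta>0$, because translations fix the constants. We may therefore fix $m$ so large that $C_\phi\varrho^{m/2}\le\eta$ and the factor in (14) is at most $1+\eta$. By (14) and (15), the maximal risk is at most
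$$\{1+C\eta+o(1)\}\Big(M^2K^{-2r}+\frac{\sigma^2I_2K^{2\alpha+d}}{n\gamma}\Big).$$
By (6), the last factor is $\mathcal R(n\gamma)$. ∎

**Proof of Proposition 3.** Differentiate $g\circ(\mathrm{id}+\tau\delta Vx)^{-1}$ in $\tau\in[0,1]$. The resulting compositions and multiplications are uniformly bounded on Sobolev spaces, so $\|\Lambda^{\alpha-1}(g\circ\phi_x^{-1}-g)\|\le C\delta\|\Lambda^\alpha g\|$. By duality,
$$\|\Lambda^{-\alpha}(\mathcal L_x-I)h\|\le C\delta\|\Lambda^{1-\alpha}h\|.$$

Give $B$ the real Fourier coefficients $\pm cK^{-r-d/2}$ on $K\le|k|\le2K$, and set $\kappa=-B$ and $f=\beta=0$. For small $c$, Assumption 3 holds. Changing one sign gives a Kullback–Leibler divergence of at most $Cn\delta^2K^{2-2r-2\alpha-d}$. This is bounded for $K=\max\{1,(n\delta^2)^{1/(2r+2\alpha+d-2)}\}$. Assouad's lemma then gives $R_n\ge c'K^{-2r}$. ∎

## B Auxiliary Lemmas

Let $\mu=\sum_x\pi_xx$ in the real group algebra of $\mathbb G$. Let $p_j$ be the coefficient of the empty word in $\mu^{2j}$. The first lemma is classical; see Woess (2000).

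**Lemma 1.** *We have $\sum_{j\ge0}p_j=1/\gamma$. If $q=2$, then $\gamma=0$. If $q\ge3$, convolution by $\mu^2$ has norm $\varrho<1$ on $\ell^2(\mathbb G)$, and $\gamma$ is the unique positive root of (1).*

*Proof.* Returns occur only at even times, and the number of visits to the empty word is geometric. This gives the first claim.

Let $y_x$ be the probability of reaching the empty word from the word $x$. Then $1-\gamma=\sum\pi_xy_x$, and a first-step decomposition gives $y_x=\pi_x+(1-\gamma-\pi_xy_x)y_x$. Hence $2\pi_xy_x=\sqrt{\gamma^2+4\pi_x^2}-\gamma$, and summing gives (1). For $q=2$ this forces $\gamma=0$.

For $q\ge3$, the group $\mathbb G$ is nonamenable. Kesten (1959) proved that a symmetric probability whose support generates a nonamenable group has convolution norm below one. So $\varrho<1$, $p_j\le\varrho^j$ and $\gamma>0$. Uniqueness holds because the left side of (1) is strictly convex and zero is a root. ∎

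**Lemma 2.** *Let $Th=b\,(h\circ\psi)$, where $\psi$ is a smooth diffeomorphism and $b>0$ is smooth. Let $a\in\mathbb R$.*

*(i) For $k\ne0$, $\big\|\Lambda^aTe_k-|D\psi^\top k|^aTe_k\big\|\le C_{T,a}|k|^{a-1}$.*

*(ii) If $s$ is bounded with compact support not containing the origin, then*
$$\limsup_K\|\Lambda_K^aTs_K-T\Lambda_K^as_K\|\le\|T\|\,\sup_u|u|^a|s(u)|\,\sup_{t,|\xi|=1}\big||D\psi(t)^\top\xi|^a-1\big|.$$

*Proof.* We use three standard facts about classical pseudodifferential operators (Kohn and Nirenberg, 1965; Seeley, 1965; Hörmander, 1985, §18.1).

1. They are closed under composition and smooth changes of variables. Principal symbols multiply, and they transform as functions on the cotangent bundle.
2. An operator $Q$ of order zero on $\mathcal T$ with principal symbol $\varsigma$ satisfies $Qe_k=\varsigma(\cdot,k)e_k+O(|k|^{-1})$ uniformly.
3. The distance of such a $Q$ from the compact operators on $L^2$ is $\sup|\varsigma|$.

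By the first fact, $Q=T^{-1}\Lambda^aT\Lambda^{-a}$ has order zero, with $\varsigma\{\psi(t),\xi\}=|D\psi(t)^\top\xi|^a/|\xi|^a$. Since $\Lambda^aT=TQ\Lambda^a$, the second fact gives (i).

The difference in (ii) equals $T(Q-I)\Lambda_K^as_K$. The operators $\Lambda_K^as_K$ are self-adjoint, uniformly bounded and converge strongly to zero. Their product with any fixed compact operator therefore tends to zero in norm. The third fact, applied to $Q-I$, gives (ii). ∎

**Lemma 3.** *For continuous compactly supported $\varphi$ and $z\in\mathcal T$,*
$$K^{-d}\sum_k\varphi(k/K)e_k(z)\to\mathbf 1\{z=0\}\int\varphi.$$

*Proof.* For $z=0$ this is a Riemann sum. Otherwise some $z_j$ is not an integer. Multiply the sum by $1-\exp(2\pi iz_j)$ and sum by parts in $k_j$. The result is bounded by a constant times the modulus of continuity of $\varphi$ at $1/K$. ∎

For a finitely supported $c:\mathbb G\to\mathbb R$, put $\mathcal L[c]=\sum_wc(w)\mathcal L_{\psi_w}$.

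**Lemma 4.** *Let the family be free with $\eta\le1/2$, and let $c$ be supported on words whose lengths have the same parity. For $a\in\{0,\alpha\}$,*
$$\limsup_KK^{-2a-d}\|F_K\mathcal L[c]\Lambda^a\|_{\rm HS}^2\le\int|u|^{2a}F(u)^2\,du\ \sum_wc(w)^2e^{4a\eta|w|}.$$

*Proof.* Write $\vartheta_w=\psi_w^{-1}$. Taking adjoints, the squared norm is
$$\sum_kF(k/K)^2\Big\|\Lambda^a\sum_wc(w)\,e_k\circ\vartheta_w\Big\|^2.$$
By Lemma 2(i), after division by $K^{2a+d}$ this equals
$$\sum_{w,w'}c(w)c(w')\int K^{-d}\sum_k\varphi_{w,w',t}(k/K)\,e_k\{\vartheta_w(t)-\vartheta_{w'}(t)\}\,dt+o(1),$$
where $\varphi_{w,w',t}(u)=F(u)^2|D\vartheta_w(t)^\top u|^a|D\vartheta_{w'}(t)^\top u|^a$.

If $w\ne w'$, then $\psi_{w'}^{-1}\circ\psi_w$ is the map of the nontrivial even word $w(w')^{-1}$. By freeness, $\vartheta_w\ne\vartheta_{w'}$ almost everywhere. Lemma 3 and dominated convergence remove these terms. The diagonal terms satisfy the stated bound because $\|D\vartheta_w\|\le e^{2\eta|w|}$. ∎
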